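# Finite-Sample Invariance of Inference under Minimization and Other Covariate-Adaptive Randomization Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Yi and Shao (2020) showed that their stratified estimators of an average treatment effect have the same normal limit under minimization, permuted blocks and simple randomization. We ask whether this invariance is merely a by-product of the central limit theorem, and show that it is not. Changing the scheme changes the expectation of a smooth function of the Wald statistic by at most $C/n$. This holds for every sample size $n$, with a constant that does not depend on the response distribution, so no moments and no limit law are needed. Under finite variances we find the exact coefficient of $1/n$. If the responses have a continuous component, the same formula holds for rejection probabilities, although the normal approximation may then converge arbitrarily slowly. The coefficient in the type I error vanishes when the standard error uses the observed allocation proportions. With all moments finite and no mean effect in any stratum, the resulting two-sided type I error is invariant up to $O(n^{-2+\epsilon})$, and the exponent 2 cannot be improved.

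## 1 Introduction

Suppose that $k\ge2$ treatments are compared in a trial with target allocation proportions $\pi_1,\ldots,\pi_k$, and that patients are assigned on arrival according to a discrete covariate $Z$. The common schemes are stratified permuted blocks (Zelen, 1974), stratified biased coin and urn designs (Efron, 1971; Wei, 1978), and minimization (Taves, 1974; Pocock and Simon, 1975). The type I error of a conventional test can depend on which scheme is used, even in the limit (Shao et al., 2010; Bugni et al., 2018).

Building on Bugni et al. (2019), Ye et al. (2020) removed this dependence by stratifying on all levels of $Z$. Their estimators have the same limiting distribution under all of these schemes. This invariance has since been extended to other adjustments and estimands (Ye et al., 2023; Bannick et al., 2025; Lou et al., 2026), and Armstrong (2026) proved a counterpart for efficiency bounds.

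These results compare two schemes through a common normal limit, and so they inherit the weaknesses of the normal approximation. With only finite variances, a studentized mean can approach normality arbitrarily slowly (Hall and Wang, 2004). The convergence is not uniform over distributions (Bahadur and Savage, 1956), and it fails for heavy tails (Logan et al., 1973) and rare events. Existing theory does not say whether the scheme matters in these situations.

Finer comparisons between schemes have mainly concerned variances. The closest are the loss of Atkinson (2002) and the result of Miratrix et al. (2013) that post-stratification and blocking differ in variance by $O(n^{-2})$. Kelley and Wager (2026) compare regression adjustments with one another at second order. To compare distributions at order $1/n$, one would ordinarily subtract two Edgeworth expansions, which requires four moments even for the one-sample $t$ statistic (Hall, 1987).

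In this paper we compare the schemes directly. We prove that the law of the Wald statistic is a smooth function of the cell counts, uniformly over all response distributions. This gives a finite-sample invariance theorem with no condition on the responses. It also gives the exact effect of the scheme on size and power with only two moments, when neither of the two Edgeworth expansions need exist. To our knowledge, these results are new even for simple randomization versus permuted blocks.

## 2 Preliminaries

Patient $i=1,\ldots,n$ has covariates $W_i$, real potential responses $Y_i^{(1)},\ldots,Y_i^{(k)}$, treatment $I_i\in\{1,\ldots,k\}$ and observed response $Y_i=Y_i^{(I_i)}$. Randomization uses a function $Z$ of $W$ with finitely many levels, of probabilities $p(z)>0$. Another function $X$ of $W$ may be used for adjustment. All $\pi_l$ are positive.

A pair $(z,l)$ of a stratum and a treatment is called a cell. Let $n(z)$ and $n_l(z)$ be the stratum and cell counts, let $w(z)=n(z)/n$, and let $D$ be the vector of imbalances $D_l(z)=n_l(z)-\pi_ln(z)$. We assume the following.

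**(C1)** The vectors $(Y_i^{(1)},\ldots,Y_i^{(k)},W_i)$ are independent and identically distributed.

**(C2)** Given $Z_1,\ldots,Z_n$, the assignments are independent of these vectors.

**(C3)** ${\rm pr}(I_i=l\mid Z_1,\ldots,Z_n)=\pi_l$ for all $i$ and $l$.

**(C4)** If $X$ is used, it is bounded and ${\rm var}(X\mid Z=z)$ is positive definite for all $z$.

Conditions (C1)–(C3) are those of Ye et al. (2020), without their moment condition and without their requirement that $D/n\to0$.

Fix treatments $t\ne s$. Let $\bar Y_l(z)$ and $\bar X_l(z)$ be cell means, and let $\bar X(z)$ and $\hat\Sigma(z)$ be the sample mean and covariance matrix of $X$ in stratum $z$. Given slopes $\hat\beta_l(z)$, define
$$
\hat\mu_l(z)=\bar Y_l(z)-\{\bar X_l(z)-\bar X(z)\}^T\hat\beta_l(z),\qquad
\hat\theta(z)=\hat\mu_t(z)-\hat\mu_s(z),\qquad \hat\theta=\sum_zw(z)\hat\theta(z).
$$
We take either $\hat\beta_l(z)=0$, which gives the unadjusted stratified estimator, or the least squares slope in cell $(z,l)$, which gives the estimator $\hat\theta_A$ recommended by Ye et al. (2020). When $k=2$, Theorem 1 also covers their $\hat\theta_B$, whose slope is pooled over the two cells of each stratum.

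Let $S_l^2(z)$ be the sample variance of $Y_i-X_i^T\hat\beta_l(z)$ in cell $(z,l)$, and let $\hat d(z)=\hat\beta_t(z)-\hat\beta_s(z)$. The Wald statistic for a hypothesized value $\theta_0$ is
$$
T=\frac{\sqrt n(\hat\theta-\theta_0)}{\hat\sigma},\qquad
\hat\sigma^2=\sum_zw(z)\left[\frac{S_t^2(z)}{\pi_t}+\frac{S_s^2(z)}{\pi_s}+\hat d(z)^T\hat\Sigma(z)\hat d(z)+\{\hat\theta(z)-\hat\theta\}^2\right].\tag{1}
$$
Without adjustment, this is exactly the statistic of Ye et al. (2020). With adjustment there is one change: the last term uses adjusted stratum differences, where theirs uses unadjusted ones.

Let $\tilde T$ be the statistic obtained by replacing $\pi_l$ in (1) with $n_l(z)/n(z)$. We read $a/0$ as $-\infty$, $0$ or $\infty$ according to the sign of $a$. If a cell mean, variance or slope cannot be computed, the statistics may be given any value.

Theorems 2–4 need a further condition on the scheme. Put $\xi_n=\sqrt n(w-p)$ and $\zeta_n=D/\sqrt n$.

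**(C5)** $E|D|^4=O(n^2)$, and $(\xi_n,\zeta_n)\xrightarrow{d}(\xi,\zeta)$ with $\xi$ and $\zeta$ independent.

Conditions (C3) and (C5) hold for simple randomization and stratified permuted blocks. With two equally allocated treatments, they hold for the stratified biased coin and urn designs, and for Pocock–Simon minimization with squared differences. For minimization, (C3) follows from symmetry in the treatment labels. Hu and Zhang (2020, Theorem 3.2) show that all absolute moments of $D_l(z)/\sqrt n$ converge, and Zhao et al. (2022, Lemma 2.4) give the joint normal limit with zero cross-covariance.

Statements about rejection probabilities also use a condition on the responses.

**(C6)** For some $z$ and some $l\in\{t,s\}$, there are an interval and a constant $c_0>0$ with the following property. On a set of values of $X$ of positive probability given $Z=z$, the conditional distribution of $Y^{(l)}$ given $X$ and $Z=z$ is at least $c_0$ times Lebesgue measure on that interval.

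A component with a continuous conditional density in one cell is enough. For the unadjusted estimator, $X$ is omitted from (C6).

## 3 Invariance of Inference on Average Treatment Effect

Let $\mathcal F_M$ be the set of infinitely differentiable functions that are constant on each of $[-\infty,-M]$ and $[M,\infty]$, and put $\|f\|_j=\max_{0\le i\le j}\sup|f^{(i)}|$. Subscripts $\mathcal P$ and $\mathcal Q$ refer to two schemes with the same target proportions. All proofs are in the Supplementary Material.

**Theorem 1.** *Assume (C1)–(C4). There is a constant $C$, depending only on $M$, the target proportions and the distribution of $(Z,X)$, such that*
$$
|E_{\mathcal P}f(T)-E_{\mathcal Q}f(T)|\le C\|f\|_4\,\frac{1+E_{\mathcal P}|D|^2+E_{\mathcal Q}|D|^2}{n^2}
$$
*for every $n$, every response distribution, every $\theta_0$, every $f\in\mathcal F_M$ and any two schemes. The same holds for $\tilde T$.*

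The bound is $O(1/n)$ for all schemes listed in §2. It is $O(n^{-2})$ between permuted blocks and the biased coin, for which $E|D|^2$ is bounded. The response distribution may depend on $n$, and the average treatment effect need not exist.

Taking $f$ between two indicator functions gives, for the schemes in §2, fixed $x>0$ and $0<b\le1$,
$$
{\rm pr}_{\mathcal P}(|T|>x+b)\le{\rm pr}_{\mathcal Q}(|T|>x)+\frac{C}{nb^4}.\tag{2}
$$
Thus a critical value that is valid under one scheme, over any class of response distributions, transfers to the other schemes with an error that is uniform over the class.

If (C3) is dropped, the proof gives the same bound with the extra term $C\|f\|_4(E_{\mathcal P}|D|+E_{\mathcal Q}|D|)/n$. Hence the condition $D/n\to0$ in probability already implies invariance in the limit, uniformly over response distributions.

The proof starts from the fact that the scheme enters only through the vector $N$ of cell counts. Let $g(N)$ be the conditional mean of $f(T)$. By (C3), the linear part of $g$ has the same expectation under every scheme, so it suffices to bound second differences of $g$. As in the jackknife (Quenouille, 1956), a second difference is the expectation of an average over about $n^2$ ways of deleting two patients. We show that, without adjustment, the corresponding *sum* is bounded for every data set. The reason is that standardized residuals sum to zero in each cell and have a bounded sum of squares.

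Differences of all orders can be bounded in this way. Convergence of $g$ therefore forces convergence of its second differences, and a first-order limit theorem determines the second-order effect of the scheme.

To state this effect, fix a response distribution with finite variances. Let $\theta(z)=E(Y^{(t)}-Y^{(s)}\mid Z=z)$ and $\theta=E\theta(Z)$. Let $\beta_l(z)$ be the population least squares slope, or zero for the unadjusted estimator, and put $d(z)=\beta_t(z)-\beta_s(z)$. Define
$$
v_l(z)={\rm var}\{Y^{(l)}-X^T\beta_l(z)\mid Z=z\},\qquad q(z)=d(z)^T{\rm var}(X\mid Z=z)d(z).
$$
The limiting variance found by Ye et al. (2020) is
$$
\sigma^2=E\{v_t(Z)/\pi_t+v_s(Z)/\pi_s+q(Z)\}+{\rm var}\{\theta(Z)\}.
$$
To each scheme we attach two numbers,
$$
\kappa=\frac1{\sigma^2}\sum_z\sum_{l=t,s}\frac{v_l(z)E\zeta_l^2(z)}{p(z)\pi_l^3},\qquad
\lambda=\frac1{\sigma^4}E\Big\{\sum_z\sum_{l=t,s}\frac{v_l(z)\zeta_l(z)}{\pi_l^2}\Big\}^2.
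$$
Let $V$ be a standard normal variable and $\phi$ its density.

**Theorem 2.** *Assume (C1)–(C5), finite response variances and $\sigma^2>0$. Let $\theta_0=\theta-h\sigma/\sqrt n$ with $h$ fixed. For $f\in\mathcal F_M$,*
$$
n\{E_{\mathcal P}f(T)-E_{\mathcal Q}f(T)\}\to\Psi'(1)(\kappa_{\mathcal P}-\kappa_{\mathcal Q})+\tfrac12\Psi''(1)(\lambda_{\mathcal P}-\lambda_{\mathcal Q}),\tag{3}
$$
*where $\Psi(u)=Ef(h+u^{1/2}V)$. The same holds for $\tilde T$ with $\Psi(u)=Ef(hu^{-1/2}+V)$.*

In particular, the rate $1/n$ in Theorem 1 is attained. Neither skewness nor kurtosis appears in (3). The next result removes the smoothness of $f$.

**Theorem 3.** *Under the conditions of Theorem 2 and (C6), formula (3) holds for $f=1_{(x,\infty)}$, for both $T$ and $\tilde T$. The convergence is uniform over $x$ in compact subsets of $\{|x|>\sqrt2\}$.*

The permitted range includes 1.645 and 1.96. The restriction enters because one or two very large responses cannot push $|T|$ appreciably beyond $\sqrt2$, while three such responses are rare enough under a finite variance.

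Take $h=0$, and let $\mathcal Q$ be stratified permuted blocks, for which $\kappa=\lambda=0$. For $x>\sqrt2$, Theorem 3 gives
$$
{\rm pr}_{\mathcal P}(|T|>x)-{\rm pr}_{\mathcal Q}(|T|>x)=\frac{x\phi(x)}n\Big\{\kappa_{\mathcal P}+\frac{x^2-3}4\lambda_{\mathcal P}\Big\}+o(n^{-1}).\tag{4}
$$
At the 5% level, every scheme with $\kappa>0$ therefore has a larger type I error than permuted blocks for large $n$. This holds however slowly the two errors approach 5%.

For $\tilde T$ with $h=0$, the function $\Psi$ is constant, so the corresponding difference is $o(1/n)$. More moments give a stronger conclusion.

**Theorem 4.** *Assume (C1)–(C6), that the responses have moments of all orders, and that $\theta(z)=\theta_0$ for every $z$. Then, for all $x>0$ and $\epsilon>0$,*
$$
{\rm pr}_{\mathcal P}(|\tilde T|>x)-{\rm pr}_{\mathcal Q}(|\tilde T|>x)=O(n^{-2+\epsilon}).
$$

## 4 Examples

All examples use two equally allocated treatments and the unadjusted estimator.

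**Example 1.** Let $Z$ consist of two binary factors with four equally likely strata. Suppose that the treatment effect is constant and all cell variances are equal. Then $\lambda=0$ and $\kappa=16\sum_zE\zeta_1^2(z)$.

Under minimization, $2D_1(z)/\sqrt n$ has the same limiting variance $\nu$ in each stratum. The simulations of Zhao et al. (2022, §2.5) place $\nu$ near $1/16$ when the preferred treatment is chosen with probability 0.75 to 0.8. Formula (4) gives the following leading terms at $x=1.96$.

| Scheme | $\kappa$ | Type I error of $T$ in excess of permuted blocks |
|---|---|---|
| Stratified biased coin | $0$ | $0$ |
| Minimization | $16\nu\approx1$ | about $0.11/n$ |
| Stratified urn | $4/3$ | $0.15/n$ |
| Simple randomization | $4$ | $0.46/n$ |

For $\tilde T$ the last column is zero. The loss of power relative to blocks is then, to order $1/n$, that of multiplying the variance by $1+\kappa/n$. Thus $\kappa$ is a number of lost patients, as in Atkinson (2002), but without a linear model or normal errors.

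The remaining examples show the limits of the theorems. Each has one stratum, $Y^{(s)}=0$, $\theta_0=0$ and $n=2m$. We compare exact balance, $n_t=m$, with simple randomization.

**Example 2 (Theorem 1 needs smooth $f$).** Let $Y^{(t)}$ be Bernoulli with mean $1/n$. When $j$ events occur,
$$T^2=\frac{jm(n_t-1)}{n_t(n_t-j)}.$$
For $j=4$, the event $T>2$ is certain under exact balance and has limiting conditional probability $1/2$ under simple randomization. For each other $j$ the limits agree. Since $j$ has a Poisson limit, the difference between the two values of ${\rm pr}(T>2)$ does not tend to zero.

**Example 3 (Theorem 3 fails without (C6)).** Let $Y^{(t)}=\pm1$ with equal probabilities, and let $A$ be the sum of the treated responses. Since $S_t^2=1+O_p(1/n)$,
$$
\sqrt m\,T=A-AD_t/n_t+o_p(1).
$$
Consider the event that $2\le T\le3$ and $\sqrt m\,T$ is farther than $1/4$ from every integer. Its probability tends to zero under exact balance. It has a positive limit under simple randomization, because $A/\sqrt m$ and $D_t/\sqrt m$ have independent normal limits.

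The event is a union of $O(\sqrt n)$ intervals for $T$. Hence the two distribution functions differ somewhere in $[2,3]$ by at least a multiple of $n^{-1/2}$. Smoothing of a lattice by unequal sample sizes was studied by Decrouez and Hall (2013).

**Example 4 (the exponent in Theorem 4 is sharp).** Let $Y^{(t)}$ be standard normal. Given $n_t$, the statistic $\tilde T$ has Student's distribution with $a=n_t-1$ degrees of freedom. Its two-sided tail probability is
$${\rm pr}(|V|>x)+\frac{\phi(x)(x^3+x)}{2a}+\frac{c(x)}{a^2}+O(a^{-3})$$
for a constant $c(x)$. Averaging over the binomial $n_t$ shows that the two type I errors differ by $\{\phi(x)(x^3+x)+o(1)\}n^{-2}$.

## 5 Recommendations and Discussions

When the type I error should be insensitive to the randomization scheme, we recommend $\tilde T$. It is as easy to compute as $T$, and it removes the term (4). A simulation of its type I error under simple randomization then applies to minimization, with the accuracy given by Theorems 3 and 4.

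Invariance does not imply that the nominal level is accurate. Our results show that, up to the smoothing in (2), a poor normal approximation is about equally poor under all the schemes in §2. It has to be repaired in the analysis, since a change of scheme will not remove it.

Several limitations remain. The constants depend on the stratum probabilities, and we have not tracked their growth with the number of strata. Covariates used for adjustment are assumed bounded. Theorem 3 leaves $|x|\le\sqrt2$ open. Finally, minimization with unequal allocation may violate (C3), as the simulations of Fang and Ma (2026) indicate. In that case only the weaker bound given after (2) applies.

# Supplementary Material

## Technical Proofs

### Notation

Positive constants $C$ and $c_0$ may change from line to line. We take $n$ large, since Theorem 1 is trivial for bounded $n$. Shifting $X$ within a stratum does not affect the statistics, so we assume $E(X\mid Z)=0$. Arguments written for $T$ also apply to $\tilde T$.

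For a cell $c=(z,l)$, write $p_c=p(z)\pi_l$. Fix $0<\delta<\min_cp_c/4$. We take $\delta$ so small that a cell's sample covariance matrix of $X$ has eigenvalues bounded away from zero whenever its averages of $X$ and $XX^T$ are within $2\delta$ of their expectations.

Let $\mathcal B$ be the set of integer vectors $N$ with $\max_c|N_c/n-p_c|\le\delta$, and define $\mathcal B_0$ in the same way with $\delta/2$. For the actual trial, put
$$
\Omega=\{\max_z|w(z)-p(z)|\le\delta/4\},\qquad\mathcal G=\Omega\cap\{N\in\mathcal B_0\}.
$$
On $\Omega\setminus\mathcal G$ we have $|D|\ge\delta n/4$.

We now treat $n$ and $w$ as constants, with $w$ as in $\Omega$, and use (1) to define the statistics on data sets with *arbitrary* cell counts $N$. In $\tilde T$, we replace $\pi_l$ by $N_c/\{nw(z)\}$. In both statistics, we multiply the term containing $\hat\Sigma(z)$ by $nw(z)/\sum_lN_{(z,l)}$. These conventions change nothing for the actual trial.

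Let $\chi\in[0,1]$ be a smooth function of the cell averages of $X$ and $XX^T$. It equals one when all are within $\delta/2$ of their expectations, and zero when any is farther than $\delta$. Put $\Xi=1+\sqrt n\max_c|\bar X_c|$. For the unadjusted statistic, set $\chi=\Xi=1$ and omit all terms involving $X$.

Define
$$g_f(N)=E\{\chi f(T)\},$$
where cell $(z,l)$ contains $N_c$ independent draws from the law of $(X,Y^{(l)})$ given $Z=z$, independently across cells. The dependence on $n$ and $w$ is suppressed. By (C1) and (C2), this is the conditional law of the trial data given all the $Z_i$ and $I_i$. Hoeffding's and Markov's inequalities therefore give, for bounded $f$ and $j=2,4$,
$$
|Ef(T)-E\{g_f(N)1_{\mathcal G}\}|\le C\sup|f|\,\big(e^{-c_0n}+n^{-j}E|D|^j\big).\tag{S1}
$$
We write $\nabla_cg(N)$ for the change in $g$ when $N_c$ increases by one, and $\nabla^rg$ for the array of differences of order $r$.

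### Proof of Theorem 1

**Lemma 1.** *For each $r\ge0$, $f\in\mathcal F_M$ and $N\in\mathcal B$,*
$$|\nabla^rg_f(N)|\le C\|f\|_{2r}\,n^{-r},$$
*where $C$ does not depend on the response distribution, $\theta_0$, $w$ or $n$.*

*Proof.* Regard $F=\chi f(T)$ as a function of a data set $y$, and put $\Delta_iF(y)=F(y)-F(y\setminus i)$. For cells $c_1,\ldots,c_r$ and a set $K$ of excluded patients, define
$$
J_r(y,K)=\sum\Delta_{i_1}\cdots\Delta_{i_r}F(y),
$$
where the sum is over distinct $i_j\in c_j\setminus K$. We claim that every data set with $np_c/2+r\le N_c\le2n$ satisfies
$$
|J_r(y,K)|\le C\|f\|_{2r}\Xi^{3r},\tag{S2}
$$
where $C$ may depend on $r$ and $|K|$.

The claim implies the lemma. Take $K=\emptyset$ and a random data set whose counts are $N$, increased by one for each of $c_1,\ldots,c_r$. The sum has at least $c_0n^r$ terms, each with expectation $\nabla_{c_1}\cdots\nabla_{c_r}g_f(N)$. Also $E\Xi^{3r}\le C$ by Hoeffding's inequality.

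We prove (S2) by induction on $r$; the case $r=0$ is trivial. We may assume that the averages defining $\chi$ are within $2\delta$ of their expectations. Otherwise $\chi=0$ on all the data sets involved, because $X$ is bounded.

*Step 1: the effect of deletion is smooth.* Suppose $\hat\sigma>0$. In arms $t$ and $s$, put
$$
\hat\varepsilon_i=Y_i-\bar Y_c-\hat\beta_c^T(X_i-\bar X_c),
$$
and in other arms put $\hat\varepsilon_i=0$. Let $a_i=n^{-1/2}(\hat\varepsilon_i/\hat\sigma,X_i^T)^T$. These quantities are computed from $y$ and then held fixed. Since the residuals sum to zero in each cell and every term of (1) is nonnegative,
$$
\sum_i|a_i|^2\le C,\qquad\Big|\sum_{i\in c}a_i\Big|\le C\Xi,\qquad|\hat d(z)|+|\hat\theta(z)-\hat\theta|\le C\hat\sigma.\tag{S3}
$$

Let $u_i$ be the vector with one block for each cell, equal to $(a_i,a_ia_i^T,1/n)$ in the cell of $i$ and zero elsewhere. Delete some patients, let $u$ be the sum of their $u_i$, and mark quantities from the reduced data by a star. The sums
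$$
A_c=\sum a_i,\qquad Q_c=\sum a_ia_i^T,\qquad\rho_c=\sum n^{-1}
$$
over the remaining patients of cell $c$ are affine functions of $u$. In the reduced cell, $(\hat\varepsilon_i/\hat\sigma,X_i)$ has sample mean and covariance matrix
$$
\frac{A_c}{\sqrt n\,\rho_c}\qquad\text{and}\qquad\frac{Q_c-A_cA_c^T/(n\rho_c)}{\rho_c-1/n}.
$$
We use these formulas for all $u$ in a ball $|u|\le\delta_1$, where $\delta_1$ is a small constant. Because $|A_c|\le C\Xi\le C\sqrt n$, both expressions are bounded, with bounded derivatives of every order. The same is then true of $\chi^*$ and $\hat\Sigma^*(z)$. It is also true of $\gamma_c=(\hat\beta_c^*-\hat\beta_c)/\hat\sigma$, which is the fitted slope of $\hat\varepsilon_i/\hat\sigma$ on $X_i$ in the reduced data.

With $A_{c1}$ denoting the first coordinate of $A_c$, we have
$$
\frac{\sqrt n\{\hat\theta^*(z)-\hat\theta(z)\}}{\hat\sigma}
=\frac{\hat d(z)^T}{\hat\sigma}\sqrt n\{\bar X^*(z)-\bar X(z)\}
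+\sum_{c=(z,t),(z,s)}\pm\Big[\frac{A_{c1}}{\rho_c}-\sqrt n\{\bar X_c^*-\bar X^*(z)\}^T\gamma_c\Big],
$$
with the plus sign for $t$ and the minus sign for $s$. This function of $u$ and its derivatives are $O(\Xi)$. It follows from (S3) and $\Xi\le C\sqrt n$ that
$$
T^*=\frac{T+\ell(u)}{\sqrt{v(u)}},\qquad v(u)=\frac{\hat\sigma^{*2}}{\hat\sigma^2},
$$
where the derivatives of $\ell$ are $O(\Xi)$, those of $v$ are $O(1)$, and $v(0)=1$.

Decrease $\delta_1$ so that $1/2\le v\le2$ on the ball. Wherever $|T^*|\le M$, we have $|T+\ell|\le2M$, so the derivatives of $T^*$ are $O(\Xi)$. Elsewhere the derivatives of $f$ vanish. Hence the value of $F$ on the reduced data is $H(u)$, where
$$
\sup_{|u|\le\delta_1}|\partial^jH(u)|\le C\|f\|_{2r}\Xi^{2r}\qquad(j\le2r).\tag{S4}
$$

If $\hat\sigma=0$, all residuals and all $\hat d(z)$ vanish, and deletion does not change $T$. We then set the first coordinate of $a_i$ to zero, and (S3) and (S4) still hold.

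Call patient $i$ large if $|u_i|>\delta_1/r$. By (S3), the number of large patients is bounded.

*Step 2: tuples without a large patient.* Let $\tau_u$ denote translation by $u$. Such a tuple contributes $\prod_j(1-\tau_{u_{i_j}})H(0)$. Identify $a_i$ with the corresponding part of $u_i$. Taylor's formula gives
$$
\tau_{u_i}-1=\partial_{a_i}+\mathcal R_i,\qquad\mathcal R_i=\partial_{u_i-a_i}+\int_0^1(1-x)\,\tau_{xu_i}\partial_{u_i}^2\,dx.
$$
The operator $\mathcal R_i$ uses at most two derivatives, with coefficients $O(|a_i|^2+1/n)$.

Expand the product. Fix the set $U$ of positions carrying a factor $\partial_{a_i}$, and fix the indices at the other positions. The resulting term is a multilinear form evaluated at $(a_{i_j})_{j\in U}$. The form itself does not depend on $(i_j)_{j\in U}$, and by (S4) its norm is at most
$$
C\|f\|_{2r}\Xi^{2r}\prod_{j\notin U}(|a_{i_j}|^2+1/n).
$$

Now sum $\bigotimes_{j\in U}a_{i_j}$ over the admissible distinct indices. Inclusion–exclusion over coincidences among the indices expresses this sum through tensor products of power sums $\sum a_i^{\otimes m}$. Each power sum runs over a cell with a bounded number of patients removed. By (S3), it is $O(\Xi)$ for $m=1$ and $O(1)$ for $m\ge2$. The tensor sum is therefore $O(\Xi^r)$.

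Finally, sum over the other indices, using $\sum_i(|a_i|^2+1/n)\le C$. These tuples contribute at most $C\|f\|_{2r}\Xi^{3r}$.

*Step 3: tuples with a large patient.* Use
$$
1\{\text{some }i_j\text{ is large}\}=\sum_{U\ne\emptyset}(-1)^{|U|+1}\prod_{j\in U}1\{i_j\text{ is large}\}.
$$
There are boundedly many choices of $U$ and of the large indices at its positions. Fix one choice and let $K_0$ be the set of those indices. The sum over the remaining positions equals
$$
\sum_{K_1\subset K_0}(-1)^{|K_1|}J_{r-|U|}\{y\setminus K_1,\ K\cup(K_0\setminus K_1)\}.
$$
The induction hypothesis applies to each term, and deleting $K_1$ changes $\Xi$ by $O(n^{-1/2})$. This proves (S2). $\square$

For a function $g$ of the counts, which may also depend on $w$, put
$$
[g]=\max_{\mathcal B_0}\big(|g|+n|\nabla g|+n^2|\nabla^2g|\big).
$$
Part (b) of the next lemma is a discrete form of the Landau–Kolmogorov inequality.

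**Lemma 2.** *(a) Under (C3),*
$$
|E_{\mathcal P}\{g(N)1_{\mathcal G}\}-E_{\mathcal Q}\{g(N)1_{\mathcal G}\}|\le\frac C{n^2}(E_{\mathcal P}+E_{\mathcal Q})\{[g](1+|D|^2)1_\Omega\}.
$$
*(b) Let $r\ge3$. If $|g|\le\eta$ and $n^r|\nabla^rg|\le L$ on $\mathcal B$, then*
$$[g]\le C(\eta\,\epsilon^{-2}+L\,\epsilon^{r-2})\qquad(1/n\le\epsilon\le1).$$

*Proof.* For a base point $N^0$, let
$$P(N)=\sum_{|\alpha|<r}\nabla^\alpha g(N^0)\binom{N-N^0}{\alpha}$$
be Newton's polynomial. The differences of $g-P$ of order less than $r$ vanish at $N^0$. Summing $r$ times along monotone lattice paths gives
$$
|g(N)-P(N)|\le C|N-N^0|^r\max|\nabla^rg|,\tag{S5}
$$
where the maximum is over the rectangle spanned by $N^0$ and $N$.

(a) Take $N^0_{(z,l)}=\lfloor\pi_ln(z)\rfloor$ and
$$\Lambda=\{g(N^0)+\nabla g(N^0)^T(N-N^0)\}1_\Omega.$$
By (C3), $E(D\mid w)=0$, so $E\Lambda$ does not depend on the scheme. Moreover,
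$$
|g(N)1_{\mathcal G}-\Lambda|\le C[g](1+|D|^2)n^{-2}1_\Omega.\tag{S6}
$$
On $\mathcal G$ this is (S5) with $r=2$. On $\Omega\setminus\mathcal G$ it follows from $|\Lambda|\le C[g]$ and $|D|\ge\delta n/4$.

(b) Take any $N^0\in\mathcal B_0$ and put $m=\lceil\delta\epsilon n/(4r)\rceil$. By (S5), the polynomial $x\mapsto P(N^0+mx)$ is bounded by $\eta+CL\epsilon^r$ on the grid with coordinates in $\{0,\ldots,r\}$. By Lagrange interpolation, its coefficients obey the same bound up to a constant. Thus
$$|\nabla^jg(N^0)|=|\nabla^jP(N^0)|\le Cm^{-j}(\eta+L\epsilon^r)\qquad(j\le2).\qquad\square$$

Lemma 1 gives $[g_f]\le C\|f\|_4$. Theorem 1 now follows from Lemma 2(a) and (S1) with $j=2$.

Without (C3), the part of $E\Lambda$ that depends on the scheme is at most $C\|f\|_4E|D|/n$ in absolute value. This proves the remark after (2).

### Proof of Theorem 2

In cell $(z,l)$, let $\varepsilon_i=Y_i-E(Y^{(l)}\mid Z=z)-X_i^T\beta_l(z)$. Put
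$$
\omega^2(\rho,w)=\sum_zw^2(z)\Big\{\frac{v_t(z)}{\rho_{(z,t)}}+\frac{v_s(z)}{\rho_{(z,s)}}+\frac{q(z)}{\sum_l\rho_{(z,l)}}\Big\}.
$$
Consider deterministic sequences with $\sqrt n(w-p)\to\xi$ and $N/n\to\rho$, where $N\in\mathcal B$. The slopes are consistent, so
$$
\sqrt n(\hat\theta-\theta_0)=h\sigma+\sum_z\xi(z)\theta(z)+\sqrt n\sum_zw(z)\{\bar\varepsilon_t(z)-\bar\varepsilon_s(z)+d(z)^T\bar X(z)\}+o_p(1).
$$
By the law of large numbers, $\hat\sigma$ converges to a positive smooth function $\bar\sigma(\rho)$. By the central limit theorem,
$$
g_f(N)\to G(\rho,\xi)=Ef\left\{\frac{h\sigma+\sum_z\xi(z)\theta(z)+\omega(\rho,p)V}{\bar\sigma(\rho)}\right\}.
$$
This holds along every such sequence $N$, so $\max_{\mathcal B}|g_f(N)-G(N/n,\xi)|\to0$.

Since $f'$ has compact support, all derivatives of $G$ in $\rho$ are bounded uniformly in $\xi$. Apply Lemma 2(b) to $g_f(N)-G(N/n,\xi)$, using Lemma 1 with $r=3$ and letting $\epsilon\to0$ slowly. With $N^0$ as in Lemma 2(a) and $\rho^0=(p_c)$, we obtain
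$$
n^2\nabla^2g_f(N^0)\to G''(\rho^0,\xi),\tag{S7}
$$
where $G''$ is the Hessian in $\rho$.

Return to the actual trial. By (S5) with $r=3$,
$$
n\{g_f(N)1_{\mathcal G}-\Lambda\}=\tfrac12\zeta_n^T\{n^2\nabla^2g_f(N^0)\}\zeta_n1_\Omega+o_p(1).
$$
By (S7), (C5) and the extended continuous mapping theorem, this converges in distribution to $\zeta^TG''(\rho^0,\xi)\zeta/2$. It is uniformly integrable by (S6) and (C5). Put $\bar G(\rho)=EG(\rho,\xi)$. The independence of $\xi$ and $\zeta$, together with (S1) for $j=4$, gives
$$
Ef(T)=E\Lambda+\frac1{2n}E\{\zeta^T\bar G''(\rho^0)\zeta\}+o(n^{-1}),
$$
and $E\Lambda$ does not depend on the scheme.

Since $\sum_l\zeta_l(z)=0$, we need $\bar G$ only where $\sum_l\rho_{(z,l)}=p(z)$. Write $\sigma^2(\rho)=\omega^2(\rho,p)+{\rm var}\{\theta(Z)\}$. On that set, $\bar\sigma(\rho)$ equals $\sigma$ for $T$ and $\sigma(\rho)$ for $\tilde T$. In both cases $\bar G(\rho)=\Psi\{\sigma^2(\rho)/\sigma^2\}$. Finally,
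$$
\sigma^2(\rho^0+\epsilon\zeta)=\sigma^2-\epsilon\sum_z\sum_{l=t,s}\frac{v_l(z)\zeta_l(z)}{\pi_l^2}+\epsilon^2\sum_z\sum_{l=t,s}\frac{v_l(z)\zeta_l^2(z)}{p(z)\pi_l^3}+O(\epsilon^3),
$$
and the chain rule gives (3).

### Proof of Theorem 3

Fix an integer $j\ge1$. Take a smooth even kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,j$. Let $f_b$ be the convolution of $f_0=1_{(x,\infty)}$ with this kernel at bandwidth $b\le1$. Then $\|f_b\|_r\le Cb^{-r}$.

The moments of $f_0-f_b$ of order less than $j$ vanish. Hence $f_0-f_b=K_b^{(j)}$ almost everywhere, where $K_b$ is supported in $[x-b,x+b]$ and $|K_b|\le Cb^j$.

Part (a) of the next lemma uses splitting and integration by parts, as in Bally and Caramellino (2016).

**Lemma 3.** *Under the conditions of Theorem 3, the following hold for data with counts $N\in\mathcal B$ and for $R\ge1$.*

*(a) For any real $x$,*
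$$|g_{f_0}(N)-g_{f_b}(N)|\le C(bR)^j+C\,{\rm pr}(\chi>0,\ |T-x|\le b,\ \hat\sigma>R)+Ce^{-c_0n}.$$

*(b) If $x_1>\sqrt2$ and $\delta$ is small enough in terms of $x_1$, then*
$${\rm pr}(\chi>0,\ |T|\ge x_1,\ \hat\sigma>R)\le C(1+|\xi_n|)^5R^{-5}.$$

*Proof.* We work on $\chi>0$. Given the covariates, $\mathcal U=\sqrt n(\hat\theta-\theta_0)$ is affine in the responses. The coefficient of a response in cell $c=(z,l)$, with $l=t,s$, is
$$
\pm\frac{\sqrt n\,w(z)}{N_c}\big[1-\{\bar X_c-\bar X(z)\}^T\hat\Sigma_c^{-1}(X_i-\bar X_c)\big]=\pm\frac{1+O(\delta)}{\sqrt n\,\pi_l},\tag{S8}
$$
where $\hat\Sigma_c$ is the cell covariance matrix with divisor $N_c$. Also, $\hat\sigma^2$ is a nonnegative quadratic form in the responses, bounded by $Cn^{-1}\sum_iY_i^2$.

(a) By (C6), the law of $(X,Y)$ in one cell is a mixture with a component in which $Y$ is independent of $X$ and has density $\varphi$. We take $\varphi$ to be a shifted and rescaled version of $\exp\{-1/(1-y^2)\}1(|y|<1)$, so that $\int(\varphi^{(i)})^2/\varphi<\infty$ for all $i$. Mark the $m$ patients drawn from this component. Condition on the marks, all covariates and all unmarked responses.

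Let $\Pi$ be the joint density of the marked responses. Let $\partial$ be the derivative along the unit vector whose marked coordinates all equal $m^{-1/2}$. Then
$$
\frac{\partial^i\Pi}{\Pi}=m^{-i/2}\sum_{|\alpha|=i}\binom i\alpha\prod_{a=1}^m\frac{\varphi^{(\alpha_a)}(Y_a)}{\varphi(Y_a)}.
$$
Terms whose multi-indices have different supports are orthogonal, and only $O(m^i)$ pairs have the same support. Thus $\int|\partial^i\Pi|\le C$.

Let $S$ be the residual sum of squares from regressing the marked responses on an intercept and $X$. After centring these responses at their population mean, $S$ is their sum of squares minus the squares of boundedly many orthonormal linear combinations. Hoeffding's inequality shows that $m\ge c_0n$ and $S\ge c_0n$ outside an event of unconditional probability at most $Ce^{-c_0n}$. Since $\partial S=0$, we may restrict to these inequalities when integrating along the chosen direction. They imply $\hat\sigma\ge c_0$.

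By (S8), $c_0\le|\partial\mathcal U|\le C$. The quadratic form bound gives $|\partial^i\hat\sigma|\le Cn^{-i/2}\hat\sigma^{1-i}$ for $i\ge1$. Hence, where $|T|\le|x|+2$ and $\hat\sigma\le2R$, the function
$$
\frac1{\partial T}=\frac{\hat\sigma}{\partial\mathcal U-T\partial\hat\sigma}
$$
and its derivatives are $O(R)$.

Take a smooth $\psi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\mathcal LH=-\partial(H/\partial T)$. Integrating by parts $j$ times gives
$$
\Big|\int K_b^{(j)}(T)\,\psi(\hat\sigma/R)\,\Pi\Big|=\Big|\int K_b(T)\,\mathcal L^j\{\psi(\hat\sigma/R)\Pi\}\Big|\le C(bR)^j.
$$
The part carrying the factor $1-\psi$ is bounded by the probability in (a).

(b) We may assume that $R$ exceeds a large multiple of $1+|\xi_n|$. In arms $t$ and $s$, call $i$ exceptional if $|\varepsilon_i|>\sqrt nR^{5/6}$. By Chebyshev's inequality and independence, the probability of three or more exceptional patients is at most $CR^{-5}$.

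Suppose there are at most two. Define
$$
B^2=\frac1n\sum_{i\text{ exceptional}}\frac{\varepsilon_i^2}{\pi_{I_i}^2},\qquad
\Gamma=\max_c\Big|n^{-1/2}\sum_{i\in c,\ i\text{ not exceptional}}(1,X_i^T)\varepsilon_i\Big|,
$$
where the maximum is over cells in arms $t$ and $s$. By (S8) and the Cauchy–Schwarz inequality,
$$
|\mathcal U|\le\sqrt2(1+C\delta)B+C(\Gamma+\Xi+|\xi_n|).
$$
The entries of the within-cell least squares projection are $O(1/n)$, and $|\hat\varepsilon_i-\varepsilon_i|\le Cn^{-1/2}(B+\Gamma)$. Keeping only the exceptional residuals in (1), we obtain, for large $n$,
$$\hat\sigma\ge(1-C\delta)B-C\Gamma.$$
The constants multiplying $\delta$ do not depend on $\delta$. For small $\delta$, the inequalities $|\mathcal U|\ge x_1\hat\sigma$ and $\hat\sigma>R$ therefore force $\Gamma+\Xi\ge c_0R$.

The sums defining $\Gamma$ have independent terms bounded by $CR^{5/6}$, and bounded total variance. Their means are bounded too, because $E\{(1,X^T)\varepsilon\}=0$ and $\sqrt nE\{|\varepsilon|1(|\varepsilon|>\sqrt n)\}\le E\varepsilon^2$. Bernstein's inequality for $\Gamma$ and Hoeffding's for $\Xi$ give
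$${\rm pr}(\Gamma+\Xi\ge c_0R)\le C\exp(-c_0R^{1/6})\le CR^{-5}.\qquad\square$$

Choose $\sqrt2<x_1<|x|$, and apply Lemma 3 with $j=45$ and $R=b^{-9/10}$. For $n^{-1/4}/2\le b\le\min(1,|x|-x_1)$, this gives
$$
\max_{\mathcal B}|g_{f_0}-g_{f_b}|\le C(1+|\xi_n|)^5b^{9/2}.\tag{S9}
$$
For $b\ge n^{-1/4}$, the same bound holds for $g_{f_{b/2}}-g_{f_b}$. By Lemma 1, the differences of order $r$ of this function are $O(b^{-2r}n^{-r})$. Lemma 2(b) with $r=36$ and $\epsilon=b^{17/8}$ yields
$$
[g_{f_{b/2}}-g_{f_b}]\le C(1+|\xi_n|)^5b^{1/4}.
$$

Fix a small $b$, and halve it repeatedly until it first lies in $(n^{-1/4}/2,n^{-1/4}]$. Apply Lemma 2(a) at each step, noting that $E\{(1+|\xi_n|)^5(1+|D|^2)\}=O(n)$ by (C5) and the Cauchy–Schwarz inequality. The bounds form a geometric series. At the final bandwidth, the remainder (S9) has expectation $O(n^{-9/8})$. Together with (S1), this proves
$$
\limsup_n\ n\,\big|(E_{\mathcal P}-E_{\mathcal Q})\{f_0(T)-f_b(T)\}\big|\le Cb^{1/4}.
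$$

Theorem 2 applies to $f_b$. As $b\to0$, the values $\Psi'(1)$ and $\Psi''(1)$ for $f_b$ converge to those for $f_0$, because the derivatives can be placed on the normal density. This proves (3) for $f_0$.

All these bounds are locally uniform in $x$. For fixed $b$, the map $x\mapsto f_b$ is continuous in $\|\cdot\|_4$, so Theorem 1 makes the convergence in Theorem 2 locally uniform in $x$ as well.

### Proof of Theorem 4

Fix $N\in\mathcal B$. Let $U$ collect $n^{-1/2}$ times the centred cell sums of $\varepsilon_i$, $X_i$ and all their pairwise products, including squares. All moments of $U$ are bounded.

Since $\theta(z)=\theta_0$ for every $z$, both $\hat\theta-\theta_0$ and the variance estimator in $\tilde T$ are smooth functions of $n^{-1/2}U$ near zero. Their values at zero are $0$ and $\omega^2(N/n,w)+O(1/n)$, and the latter is bounded below by (C6). Hence, for $|U|\le c_0\sqrt n$,
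$$
\tilde T=L(U)+n^{-1/2}Q(U)+O\{(1+|U|^3)/n\}.
$$
Here $L$ is linear, $L(U)$ has variance one, $Q$ is a quadratic form, and all coefficients are bounded. It follows that
$$
g_f(N)=Ef(L)+n^{-1/2}E\{f'(L)Q\}+O(\|f\|_2/n).
$$

Let $f$ be even. Use Lindeberg's method, replacing the summands of $U$ one at a time by normal vectors with the same first two moments. This changes $E\{f'(L)Q\}$ by $O(\|f\|_4n^{-1/2})$. After the replacement the expectation is zero, since $f'(L)Q$ is odd in $U$.

The same replacement, with a fourth-order remainder and then applied again to the third-order term, gives
$$
Ef(L)=Ef(V)+\tfrac16E(L^3)Ef'''(V)+O(\|f\|_6/n).
$$
Since $Ef'''(V)=0$, we conclude that
$$
\max_{\mathcal B}|g_f-Ef(V)|\le C\|f\|_6/n.
$$

Now let $f$ be the smoothed version of $1(|y|>x)$ at bandwidth $b=n^{-\alpha}$, where $0<\alpha<1/3$. Apply Lemmas 1 and 2(b) to $g_f-Ef(V)$, with $\epsilon=b^3$ and $r\ge6+1/\alpha$. This gives
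$$
[g_f-Ef(V)]\le C(b^{-12}/n+b^{r-6})\le Cn^{-1+12\alpha}.
$$
By Lemma 2(a), (S1) and ${\rm pr}(\mathcal G^c)=O(n^{-2})$,
$$
E_{\mathcal P}f(\tilde T)-E_{\mathcal Q}f(\tilde T)=O(n^{-2+12\alpha}).
$$

It remains to remove the smoothing. For a large constant $R$, the moment assumption gives ${\rm pr}(\chi>0,\hat\sigma>R)=O(n^{-2})$. Lemma 3(a) at $x$ and $-x$, with $j\ge2/\alpha$, then shows that replacing $f$ by the indicator costs $O(n^{-2})$. Since $\alpha$ can be arbitrarily small, the theorem follows. $\square$
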